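# A short proof of the oracle theorem for classification-risk-optimal label acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Setoudehtazangi and McLachlan showed that minimizing leading excess classification risk under a labeling budget is a convex problem, that it has a solution, and that its solutions are threshold rules. We give a short, self-contained proof of all four parts of their theorem. One matrix identity supplies both convexity and the directional derivative. The threshold condition says that a design is unchanged by a truncated gradient step, and a scalar inequality shows that every optimal design has this property. Existence follows from the parallelogram law. The proof uses no weak compactness, multiplier theorem, quantile construction, or exchange argument, and atoms and ties need no separate treatment. Short proofs of the cost-sensitive extension and of the consistency of the adaptive design are included.

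**Keywords:** active learning; bounded design; equivalence theorem; Fisher information; label acquisition; optimal design.

## 1 Introduction

When features are recorded for every unit but only some units can be labeled, the accuracy of a fitted classifier depends on where the labels are spent. Setoudehtazangi and McLachlan (2026a) reduce this allocation problem, to first order, to minimizing

$$
\Phi(a)=\operatorname{tr}\{H_RI(a)^{-1}\}
$$

over labeling probabilities $0\le a(y)\le1$ with a prescribed mean. Here $I(a)$ is the Fisher information under the design and $H_R$ is the curvature of the zero–one risk. Their main result, Theorem 3.1, gives convexity and existence, identifies the marginal value $\psi_a(y)$ of a label, and characterizes the optimal designs by an equivalence condition and a threshold condition.

Such characterizations descend from the equivalence theorem of Kiefer and Wolfowitz (1960); see Pukelsheim (2006). Threshold conditions for designs bounded by a given measure are due to Wynn (1982) and Fedorov (1989). Sahm and Schwabe (2001) extended them to arbitrary measures in Kuhn–Tucker form. We rely on Pronzato and Wang (2021) and Reuter and Schwabe (2023) for our account of these three papers. Versions for finite candidate sets appear in Aarset (2024) and Yang et al. (2026). Setoudehtazangi and McLachlan (2026b) obtain the threshold condition when the annotator may abstain, with existence of an optimum taken as an assumption.

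The closest earlier proof is that of Setoudehtazangi and McLachlan (2026a, Section S2). It verifies convexity through a second matrix derivative, obtains existence from weak-$*$ compactness in $L^\infty$, and reduces optimality to a linear problem. That problem is then solved by choosing a quantile and exchanging labeling probability between sets.

Our starting point is that the three cases of the threshold condition form a single equation,

$$
a=T(a+\psi_a-\lambda),\qquad T(x)=\min\{1,\max(0,x)\}. \tag{1.1}
$$

For any design $a$, the mean of the right-hand side is continuous in $\lambda$, whatever the distribution of $\psi_a(Y)$. Some $\lambda$ therefore makes the right-hand side a design that meets the budget. Either this design equals $a$, or moving toward it lowers the criterion.

The contribution is the proof, since the theorem is known and the individual devices are classical. Equation (1.1) is the fixed-point equation of gradient projection (Goldstein, 1964), familiar as the projection formula of optimal control (Tröltzsch, 2010). Wang et al. (2017) use gradient projection to compute designs. The matrix identity is the resolvent identity applied twice, and the sign argument for sufficiency is that of Neyman and Pearson (1933). The parallelogram law is a standard substitute for weak compactness, and we follow the form of that argument in Beiglböck et al. (2012, Section 2.1).

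Section 2 fixes the notation and Section 3 states the theorem. Section 4 treats costs and estimated designs, Section 5 compares the proofs, and Section 6 concludes. All proofs appear in the Supplementary Material below, where Section S1 contains the entire proof of the theorem.

## 2 Acquisition designs and the risk criterion

Let $Y$ be a feature vector with values in $\mathcal Y$ and an arbitrary distribution. A *design* is a measurable function $a:\mathcal Y\to[0,1]$, giving the probability that a unit is labeled. Expectations are over $Y$, and we omit the argument $Y$ inside them. For $0<\rho<1$, let

$$
\mathcal A_\rho=\{a:\ a\text{ is a design and }E(a)=\rho\}.
$$

This class is convex and contains the constant $\rho$.

Let $I_Y$, $J(y)$, and $H_R$ be symmetric positive-semidefinite $d\times d$ matrices, with $J$ measurable. They represent the information in the features, the information in a label at $y$, and the risk curvature. Put

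$$
I(a)=I_Y+E(aJ),\qquad \Phi(a)=\operatorname{tr}\{H_RI(a)^{-1}\},
$$

and define the *classification value* by

$$
\psi_a(y)=\operatorname{tr}\{G_aJ(y)\},\qquad G_a=I(a)^{-1}H_RI(a)^{-1}.
$$

We use these formulas for any bounded measurable $a$ with $I(a)\succ0$. The trace of a product of two positive-semidefinite matrices is nonnegative, so $\Phi(a)\ge0$ and $\psi_a\ge0$.

In the statistical model, $\Phi(a)/(2n)$ is the leading expected excess risk for a sample of size $n$. This interpretation motivates the problem but plays no part in the proofs. A design in $\mathcal A_\rho$ is *oracle optimal* if it attains

$$
\Phi_\rho^\star=\inf_{a\in\mathcal A_\rho}\Phi(a).
$$

## 3 Oracle label acquisition

The following is Theorem 3.1 of Setoudehtazangi and McLachlan (2026a). They assume uniform nonsingularity over $\mathcal A_\rho$, which implies the positive definiteness assumed here.

**Theorem 3.1.** *Let $J(Y)$ be integrable, and let $I(a)\succ0$ for every $a\in\mathcal A_\rho$.*

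*(i) The function $\Phi$ is convex on $\mathcal A_\rho$ and attains its minimum there.*

*(ii) For $a\in\mathcal A_\rho$ and every bounded measurable $h$, in particular every admissible direction,*

$$
D\Phi(a)[h]=\lim_{t\downarrow0}\frac{\Phi(a+th)-\Phi(a)}{t}=-E(h\psi_a).
$$

*(iii) A design $a\in\mathcal A_\rho$ is oracle optimal exactly when*

$$
E(b\psi_a)\le E(a\psi_a)\qquad\text{for all }b\in\mathcal A_\rho. \tag{3.1}
$$

*(iv) A design $a\in\mathcal A_\rho$ is oracle optimal exactly when, for some $\lambda\in\mathbb R$, almost surely*

$$
\begin{cases}
\psi_a(Y)\le\lambda&\text{if }a(Y)=0,\\
\psi_a(Y)=\lambda&\text{if }0<a(Y)<1,\\
\psi_a(Y)\ge\lambda&\text{if }a(Y)=1.
\end{cases} \tag{3.2}
$$

See Supplementary Section S1 for the proof.

If $a$ is optimal and $\Pr\{\psi_a(Y)=\lambda\}=0$, then (3.2) reads $a=\mathbf 1\{\psi_a>\lambda\}$ almost surely, and the budget gives $\Pr\{\psi_a(Y)>\lambda\}=\rho$. This recovers their Corollary 3.2.

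## 4 Acquisition costs and adaptive acquisition

Suppose that a label at $y$ costs $c(y)$. The only substantive change to the proof is to replace $\lambda$ by $\lambda c$. This gives Corollary 5.2 of Setoudehtazangi and McLachlan (2026a), without requiring $c$ to be bounded above or away from zero. We set $\Phi(a)=\infty$ when $I(a)$ is singular.

**Corollary 4.1.** *Let $J(Y)$ and $c(Y)$ be integrable, with $c>0$ and $0<B<E(c)$. Suppose that $I(a)\succ0$ for every design with $E(ca)=B$. Then the minimum of $\Phi$ subject to $E(ca)\le B$ is attained by a design with $E(ca)=B$. A design with $E(ca)=B$ is optimal exactly when (3.2) holds for some $\lambda$, with $\psi_a/c$ in place of $\psi_a$.*

The proof is in Supplementary Section S2. Taking $c=1$ shows that $\Phi_\rho^\star$ is also the minimum under the constraint $E(a)\le\rho$.

In practice, $\Phi(a)$ and $E(a)$ are replaced by pilot estimates $\widehat\Phi(a)$ and $\widehat b(a)$. The resulting loss has a deterministic bound.

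**Proposition 4.2.** *Let $J(Y)$ be integrable and $0<\varepsilon<\rho/2$. Suppose that, for every design $a$,*

$$
I(a)\succ0,\qquad|\widehat\Phi(a)-\Phi(a)|\le q,\qquad|\widehat b(a)-E(a)|\le\varepsilon.
$$

*Let the design $\widehat a$ satisfy $\widehat b(\widehat a)\le\rho-\varepsilon$ and minimize $\widehat\Phi$ under this constraint to within $\delta$. Then $E(\widehat a)\le\rho$ and*

$$
\Phi_\rho^\star\le\Phi(\widehat a)\le\frac{\rho}{\rho-2\varepsilon}\,\Phi_\rho^\star+2q+\delta.
$$

This is also proved in Supplementary Section S2.

Under the assumptions of their Theorem 6.1, these hypotheses hold with probability tending to one, with $\varepsilon\to0$ and $q,\delta=o_p(1)$. Both conclusions of that theorem follow: the adaptive design is feasible with probability tending to one, and $\Phi(\widehat a)\to\Phi_\rho^\star$ in probability.

## 5 Discussion

The table lists the tools used in the two proofs of Theorem 3.1.

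| Assertion | Setoudehtazangi and McLachlan (2026a) | Section S1 |
|---|---|---|
| Derivative | Differentiation of the matrix inverse | Identity (S1.2) |
| Convexity | Matrix convexity, or a second derivative and matrix square roots | The same identity |
| Parts (iii) and (iv) | First-order condition, then a linear problem solved by a quantile and an exchange argument | One cycle of three implications, using one truncation |
| Existence | Banach–Alaoglu theorem in $L^\infty=(L^1)^*$ | Parallelogram law and completeness of $L^2$ |

The reduction in length comes from the first three rows. The two existence arguments are of similar length, but the one given here needs only basic integration theory.

Our scope is the design problem. We do not revisit the quadratic expansion of the risk or the likelihood asymptotics that connect $\Phi$ with a fitted classifier. Neither is part of Theorem 3.1.

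## 6 Conclusion

The oracle theorem follows from an exact expansion of the criterion, a truncated gradient step, and the parallelogram law. Truncation is continuous, so the intermediate value theorem supplies the threshold for every feature distribution and for unequal labeling costs.

---

# Supplementary Material

## S1 Proof of Theorem 3.1

### Derivative and convexity

Let $M$ and $M+D$ be positive definite. Then

$$
(M+D)^{-1}=M^{-1}-M^{-1}DM^{-1}+M^{-1}D(M+D)^{-1}DM^{-1}. \tag{S1.1}
$$

Indeed, writing $D=(M+D)-M$ gives $D(M+D)^{-1}D=D-M+M(M+D)^{-1}M$, and we multiply by $M^{-1}$ on both sides.

Take $M=I(a)$ and $D=E(hJ)$, multiply by $H_R$, and take traces:

$$
\Phi(a+h)=\Phi(a)-E(h\psi_a)+\operatorname{tr}\{G_a\,D\,I(a+h)^{-1}D\}. \tag{S1.2}
$$

For any bounded measurable $h$, the matrix $I(a+th)=M+tD$ is positive definite with bounded inverse for small $t$. Replacing $h$ by $th$ therefore makes the last term $O(t^2)$, which proves (ii).

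The last term of (S1.2) is nonnegative, because $G_a$ and $DI(a+h)^{-1}D$ are positive semidefinite. Hence

$$
\Phi(b)\ge\Phi(a)-E\{(b-a)\psi_a\}\qquad(a,b\in\mathcal A_\rho). \tag{S1.3}
$$

For $a=(1-t)b_0+tb_1$, average (S1.3) over $b=b_0,b_1$ with weights $1-t,t$. The linear terms cancel, so $\Phi$ is convex.

### Equivalence and threshold conditions

Fix $a\in\mathcal A_\rho$. Since all designs in $\mathcal A_\rho$ have the same mean,

$$
E\{(b-a)\psi_a\}=E\{(b-a)(\psi_a-\lambda)\}\qquad(b\in\mathcal A_\rho,\ \lambda\in\mathbb R). \tag{S1.4}
$$

*Condition (3.2) implies (3.1).* In each of its three cases, $(b-a)(\psi_a-\lambda)\le0$. Now apply (S1.4).

*Condition (3.1) implies optimality.* This is immediate from (S1.3).

*Optimality implies (3.2).* With $T(x)=\min\{1,\max(0,x)\}$, put

$$
b=T(a+\psi_a-\lambda).
$$

By bounded convergence, $E(b)$ is continuous in $\lambda$, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Choose $\lambda$ so that $E(b)=\rho$. The segment from $a$ to $b$ then lies in $\mathcal A_\rho$.

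Since $0\le a\le1$, truncation can only shorten the step from $a$, so $b-a$ lies between $0$ and $\psi_a-\lambda$ at every point. Together with (S1.4), part (ii), and optimality, this gives

$$
E\{(b-a)^2\}\le E\{(b-a)(\psi_a-\lambda)\}=-D\Phi(a)[b-a]\le0.
$$

Thus $a=T(a+\psi_a-\lambda)$ almost surely. On the sets $\{a=0\}$, $\{0<a<1\}$, and $\{a=1\}$, this equation gives the three lines of (3.2). Parts (iii) and (iv) follow.

### Existence

The sets

$$
C_n=\{a\in\mathcal A_\rho:\Phi(a)\le\Phi_\rho^\star+1/n\}
$$

are nonempty, convex, and decreasing. Hence $v_n=\inf_{a\in C_n}E(a^2)$ increases to a limit $v\le1$. Choose $a_n\in C_n$ with $E(a_n^2)\le v+1/n$. For $m\ge n$, the midpoint of $a_m$ and $a_n$ lies in $C_n$, so

$$
E\{(a_m-a_n)^2\}=2E(a_m^2)+2E(a_n^2)-4E\Big\{\Big(\frac{a_m+a_n}{2}\Big)^2\Big\}\le4\Big(v+\frac1n-v_n\Big)\longrightarrow0.
$$

The sequence is Cauchy in $L^2$, so a subsequence converges almost surely to a design $a^\star$. Dominated convergence, with bounds $1$ and $\|J\|$, gives $E(a^\star)=\rho$ and $I(a_n)\to I(a^\star)$ along this subsequence. Since $I(a^\star)\succ0$, we obtain $\Phi(a^\star)=\Phi_\rho^\star$. This completes (i). $\square$

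## S2 Proofs for costs and adaptive acquisition

Both proofs use the following consequence of (S1.1), obtained by taking $D=N-M\preceq0$:

$$
M\succeq N\succ0\quad\Longrightarrow\quad\operatorname{tr}(H_RM^{-1})\le\operatorname{tr}(H_RN^{-1}). \tag{S2.1}
$$

### Proof of Corollary 4.1

If $E(ca)<B$, then $b=a+t(1-a)$ satisfies $E(cb)=B$ for some $t\in(0,1)$. As $I(b)\succeq I(a)$, we have $\Phi(b)\le\Phi(a)$. It is therefore enough to minimize over the designs with $E(ca)=B$. They form a convex class containing the constant $B/E(c)$.

Apply Section S1 to this class, replacing $\lambda$ by $\lambda c$. Identity (S1.4) holds because $E\{c(b-a)\}=0$. By dominated convergence, the function

$$
\lambda\longmapsto E\{c\,T(a+\psi_a-\lambda c)\}
$$

is continuous with limits $E(c)$ and $0$, so it takes the value $B$. The three implications are otherwise unchanged, and division by $c$ gives the stated threshold condition. In the existence argument, dominated convergence with bound $c$ gives $E(ca^\star)=B$. $\square$

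### Proof of Proposition 4.2

We have $E(\widehat a)\le\widehat b(\widehat a)+\varepsilon\le\rho$. Corollary 4.1 with $c=1$ then gives $\Phi(\widehat a)\ge\Phi_\rho^\star$.

Let $a^\star$ be oracle optimal and put $\gamma=1-2\varepsilon/\rho$. The design $\gamma a^\star$ satisfies the fitted constraint, since $\widehat b(\gamma a^\star)\le\gamma\rho+\varepsilon=\rho-\varepsilon$. Moreover,

$$
I(\gamma a^\star)=\gamma I(a^\star)+(1-\gamma)I_Y\succeq\gamma I(a^\star).
$$

By (S2.1),

$$
\Phi(\widehat a)\le\widehat\Phi(\gamma a^\star)+q+\delta\le\Phi(\gamma a^\star)+2q+\delta\le\gamma^{-1}\Phi_\rho^\star+2q+\delta.\qquad\square
$$
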